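# Constraining in Confidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A careerist must pay to learn the right policy and is rewarded according to what an evaluator infers about his type. We ask whether constraints on his choice can replace the evaluator's commitment when career stakes are large. The state is continuous and one-dimensional. The evaluator sees the policy and a noisy indicator, which satisfies smoothness, rank and monotonicity conditions but may be arbitrarily weak.

With the preferences and retention rule of Liu (2021), no finite public menu induces any learning at high stakes. Suppose instead that the agent chooses in confidence among nearly identical lotteries over mandates. Then every policy rule, including the first best, is approximated in some equilibrium as stakes grow, provided that no difference between two types' policy payoffs has an unbiased estimator, up to a function of the state. This holds for any finite set of types, under retention or market rewards. The proviso is also necessary when there are two types with smooth payoffs who disagree along a smooth rule, and the rank condition holds at every policy.

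## 1 Introduction

Officials and managers are seldom paid for the quality of individual decisions. They are reappointed, promoted or hired away, according to what others come to believe about them. These rewards can be far larger than anything a single decision means to the person who makes it.

Their size does not make them good incentives. An evaluator who could commit would reward the records that a diligent agent tends to produce (Ferejohn 1986). One who cannot will reward the records that a desirable type tends to produce (Fearon 1999). The agent then picks the policy that flatters him and has no reason to study the alternatives.

Liu (2021) shows that a ban can help. Once the status quo is prohibited, moderate reform becomes the suspect choice, and the threat to dismiss an agent who picks it becomes credible. This argument needs moderate office rents, and it motivates only the agent who already shares the principal's goals. How much of the power of commitment can constraints recover?

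**Our approach.** We keep Liu's frictions: the agent's preferences are private, learning is costly and hidden, there are no transfers, and rewards follow beliefs. We make the state continuous and let the evaluator see a noisy early indicator along with the policy. The indicator alone accomplishes nothing. With Liu's preferences, retention and high stakes, nobody learns under any finite public menu (Proposition 1).

We therefore study *confidential mandates*. The agent privately chooses one of several tracks. Each track almost always gives him the same broad menu and occasionally gives him a narrow one. An option on a menu may be a lottery. The evaluator knows the rules and sees the decision and the indicator, but not the track, the menu or the option.

Our main result is that this instrument can do the work of commitment. Under the regularity conditions of Section 2, every policy rule is approximated in some equilibrium when stakes are high, and every type almost always learns (Theorem 1). The one condition on preferences is that any two types differ in a way the indicator cannot estimate without bias.

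Consider a reformer and a conservative. A pass-or-fail test that compares the decision with the indicator would make both of them learn, if passing were rewarded. Rare constraints can adjust the two types' records so that every pass is slightly good news and every failure slightly bad news. At high stakes, slight news is enough.

What remains is to keep each type on his own track. The conservative's track excuses him from studying a little more often. The reformer's track gives him slightly better policies, in a respect the indicator misses. Each prefers his own compensation, and neither compensation shows in the record.

This explanation suggests that an unbiased indicator is an obstacle, and it is. For two types, under further smoothness, rank and disagreement conditions, the condition on preferences is necessary (Theorem 2). Take Liu's preferences and a success indicator whose probability falls smoothly with the policy loss. The first best is then attainable if and only if that probability is *not* affine in the loss. In explicit contracting, by contrast, distortion in a performance measure is a source of inefficiency (Baker 1992).

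The paper builds on models of pandering (Maskin and Tirole 2004; Fox 2007) and of delegation that encourages learning (Szalay 2005; Liu 2021). The idea that hidden terms can shape reputation is not ours. Koch and Peyrache (2008, 2011) create reputational incentives by keeping a market unsure about workers. Gan and Li (2025) use privately observed random bonuses to secure effort in every equilibrium. Rahman and Obara (2010) study secret instructions in teams, and Dworczak (2020) studies mechanisms whose disclosures affect an aftermarket. These papers use money.

Other remedies withhold information from the evaluator (Prat 2005; Hörner and Lambert 2021) or rely on an infinite horizon (Anesi and Buisseret 2022; Kartik, Lipnowski and Pei 2025). Here there is one agent, one decision and no money, and both the policy and the indicator are public.

Three tools in the construction are borrowed. The test is a scoring rule in lottery form (Savage 1971; Karni 2009). Types are separated through rare events, as in Abreu and Matsushima (1992). The linear duality argument is in the spirit of Crémer and McLean (1988).

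## 2 Model

A principal (she) delegates a policy $x\in[0,1]$ to an agent (he). The state $\omega\in[0,1]$ has distribution $F$ with a continuous, strictly positive density $f$. The agent can learn $\omega$ at cost $k>0$.

His private type $t$ is drawn, independently of $\omega$, from a finite set with probabilities $\pi_t>0$. Type $t$ has a continuous policy payoff $u_t(x,\omega)$ and a quality $b_t$. We normalize $\sum_t\pi_tb_t=0$ and $\sum_t\pi_tb_t^2=1$.

Our leading case, *Liu's preferences*, has a congruent type $c$ and a noncongruent type $n$, with $b_c>0>b_n$ and
$$u_c=-(x-\omega)^2,\qquad u_n=-x^2 .$$
The principal shares $u_c$, so her first-best policy is $x=\omega$.

Once a policy is adopted, an indicator $y$ is drawn from a finite set $Y$ with probabilities $\gamma_y(x,\omega)$. An evaluator forms a posterior mean $\mu$ of the agent's quality. The agent receives $u_t(x,\omega)+Rw(\mu)$, less $k$ if he learned. The number $R>0$ measures career stakes.

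The principal's instruments are as follows.

- A *decision* is a policy together with a payoff-irrelevant public name.
- A *mandate* is a nonempty finite set of *options*, each a finite lottery over decisions.
- A *track* is a finite lottery over mandates.
- A *procedure* is a nonempty finite set of tracks.

She first commits publicly to a procedure. The agent learns his type and picks a track. He sees the mandate drawn from it, decides whether to learn, and picks an option. The decision and the indicator are then drawn.

The evaluator sees only this last pair, which we call the *record*. If the principal is herself the evaluator, an intermediary must run the procedure. Liu's instrument, a *public menu*, is a single mandate consisting of finitely many distinct, sure policies.

**Assumption 1.** Each $\gamma_y$ is strictly positive and twice continuously differentiable. There is a policy $x^\circ$ at which (i) the functions $\gamma_y(x^\circ,\cdot)$, $y\in Y$, are linearly independent, and (ii) one of them has a strictly positive derivative on $(0,1)$.

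For a binary indicator, (ii) implies (i). The assumption puts no lower bound on how informative the indicator is.

**Assumption 2.** The function $w:\mathbb R\to\mathbb R$ is nondecreasing, is continuous except possibly at $0$, and satisfies $w(\tau)>w(-\tau)$ for all $\tau>0$.

This covers market wages, $w(\mu)=\mu$, and probabilistic voting. It also covers *retention* against a fresh draw from the same pool, as in Liu. There $w$ is $1$ above zero and $0$ below, and the evaluator may randomize at zero. It excludes a fixed retention threshold away from the prior.

We study perfect Bayesian equilibria (Appendix A) and write $E_t$ for expectation under type $t$'s equilibrium play. A measurable rule $x^*:[0,1]\to[0,1]$ is *attainable* if, for each $\varepsilon>0$ and all sufficiently large $R$, some procedure has an equilibrium with $E_t|x-x^*(\omega)|\le\varepsilon$ for every $t$.

Finally, a function $U(x,\omega)$ is *estimable* if there are functions $g$ and $U_0$ such that
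$$U(x,\omega)=U_0(\omega)+\sum_{y}g(x,y)\gamma_y(x,\omega)\qquad\text{for all }x,\omega .$$
That is, some statistic of the record estimates $U$ without bias, up to a term that policy cannot affect.

## 3 Analysis

Any type can copy another, and this limits what records can reveal. Suppose there are two types, with $b_c>0>b_n$, and let $h=u_c-u_n$. In a given equilibrium, define:

- $\alpha_t$, the probability that type $t$ learns;
- $\nu$, the total variation distance between the two types' distributions of records;
- $D\ge0$, the amount type $n$ would lose by copying type $c$'s entire strategy;
- $\rho$, the career payoff at a record minus $Rw(0)$.

Then $\Gamma=E_c\rho-E_n\rho$ is the congruent type's career premium, and $S=E_c|\rho|$ measures the strength of career incentives.

**Lemma 1.** *With two types, every equilibrium of every procedure satisfies*
$$D+\Gamma=E_nu_n-E_cu_n+k(\alpha_c-\alpha_n),\tag{1}$$
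$$D\le E_ch-E_nh,\tag{2}$$
$$\Gamma\ge\pi_c\,\nu S.\tag{3}$$
*Under retention, $\Gamma=R\nu$.*

Proofs are collected in Appendix B. By (1), the premium stays bounded as $R$ grows. Under retention, the two types' records must therefore become nearly identical. Little selection is possible at high stakes, and we concentrate on policy.

### 3.1 Baseline: public menus

Let $\underline\gamma>0$ be the minimum of $\gamma_y(x,\omega)$ over all its arguments.

**Proposition 1.** *Assume Liu's preferences, retention and $R>1/\underline\gamma$. In every equilibrium of every public menu, neither type learns and both choose the same policy.*

In any given state, an informed congruent type chooses at least as high a policy as an informed noncongruent type. With a continuum of states, they sometimes differ. The highest policy in use is then good news whatever the indicator shows, and everyone chooses it.

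The indicator is nevertheless indispensable.

**Proposition 2.** *Assume Liu's preferences, retention and $R>1$. In place of Assumption 1, suppose there is no indicator. Then neither type learns in any equilibrium of any procedure.*

### 3.2 Confidential mandates

The indicator and the procedure each fail alone. Together they can succeed.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and suppose $u_t-u_{t'}$ is not estimable for any two distinct types. Then every measurable rule $x^*$ is attainable. Specifically, for each $\varepsilon>0$ and all sufficiently large $R$, there is a procedure with one track per type and an equilibrium in which:*

1. *each type strictly prefers his own track;*
2. *with probability at least $1-\varepsilon$, each type receives one common mandate and learns the state;*
3. *$E_t|x-x^*(\omega)|\le\varepsilon$ for every $t$;*
4. *every record the procedure can produce has positive probability, and the posterior mean there is $\tau$ or $-\tau$, for a single number $\tau>0$.*

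By part 4, no off-path beliefs are involved. Under retention, the evaluator strictly prefers each of her choices, so the result does not rest on her indifference. The construction has three parts.

#### 3.2.1 Setting a test

Each decision's name lists the indicator values that count as a pass. The common mandate offers one option for each small interval of states. That option nearly always adopts the policy assigned to the interval, and it gives the best chance of passing exactly when the state lies in that interval. If a large reward for passing could be promised, this mandate would suffice for every rule and all preferences.

#### 3.2.2 Making the test credible

Types resolve close calls differently. Those small differences, not the test, would govern the evaluator's beliefs. We add rare mandates that cancel them and leave a pattern of our choosing. Relative to a common reference distribution, type $t$ produces each passing record $1+\tau b_t$ times as often, and each failing record $1-\tau b_t$ times as often.

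The reward for passing is then $\Pi=R[w(\tau)-w(-\tau)]$. The career gain from switching tracks is only of order $\Pi\tau$, apart from a vanishing error. We choose $\tau$ so that $\Pi\to\infty$ while $\Pi\tau\to0$. Incentives within a track become overwhelming, and the career motive for switching disappears.

#### 3.2.3 Sorting the types

A small inducement now keeps each type on his track, provided it leaves the distribution of records unchanged. Lemmas 3 and 4 in the appendix show that such inducements can be assembled from simple mandates. They also show that types rank these inducements differently whenever their payoff differences are not estimable.

### 3.3 Comparing delegation strategies

#### 3.3.1 Confidential mandates versus commitment

A committed reward for passing needs no condition on preferences. The next result shows that the condition in Theorem 1 is exactly what the lack of commitment requires.

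**Theorem 2.** *Let Assumptions 1 and 2 hold, with the linear independence in Assumption 1(i) holding at every policy. Suppose there are two types with twice continuously differentiable payoffs. Let $x^*$ be a continuously differentiable rule along which they disagree, meaning that*
$$h_x(x^*(\omega),\omega)\,x^{*\prime}(\omega)\ne0\quad\text{for some }\omega .$$
*Then $x^*$ is attainable if and only if $h$ is not estimable. If $h$ is estimable, there is $\varepsilon_0>0$, independent of $R$ and $w$, such that $\max_tE_t|x-x^*(\omega)|\ge\varepsilon_0$ in every equilibrium of every procedure.*

The noncongruent type can always take the congruent type's track and shade his choices slightly. This gains him at least a constant times $1/(1+S)$ over exact copying. If $h$ is estimable, only a visible difference in records of that order can deter him. By (3), such a difference carries a career premium that does not vanish as incentives strengthen. Offsetting the premium requires a real distortion of policy.

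For Liu's preferences, the condition is easy to check.

**Corollary 1.** *Assume Liu's preferences, Assumption 2 and $Y=\{0,1\}$. Let $H:[0,1]\to(0,1)$ be twice continuously differentiable, and suppose that either*

*(a) $\gamma_1(x,\omega)=H(\omega)$ with $H'>0$, or*

*(b) $\gamma_1(x,\omega)=H((x-\omega)^2)$ with $H'<0$.*

*The first best is attainable if and only if $H$ is not affine.*

Table 1 summarizes the comparison.

**Table 1.** Liu's preferences and retention at high stakes, with indicators as in Corollary 1.

| Instrument | Indicator | Best equilibrium policy |
|---|---|---|
| Any procedure | None | Uninformed |
| Public menu | Any $H$ | Uninformed |
| Any procedure | $H$ affine | Bounded away from the first best |
| Confidential mandates | $H$ not affine | Approaches the first best |
| One mandate, committed retention | Any $H$ | Approaches the first best |

#### 3.3.2 Best versus worst equilibria

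In Liu's model, a pooling equilibrium survives the ban on the status quo. Theorem 1 likewise provides one good equilibrium and does not exclude others. With Liu's preferences and retention, no procedure can remove this limitation.

**Proposition 3.** *Assume Liu's preferences, retention and $R\ge2$. Every procedure has an equilibrium with*
$$E(x-\omega)^2\ge\operatorname{Var}(\omega)-C/\sqrt R,$$
*where $C$ depends only on $f$ and $k$.*

The principal can secure the loss $\operatorname{Var}(\omega)$ without an agent. At high stakes, the gain from delegating therefore depends on which equilibrium is played.

## 4 Conclusion

Liu's ban makes one particular dismissal threat credible. Under the conditions of Theorem 1, rare confidential constraints make an entire scoring rule credible, and strong career concerns lead every type to learn and to follow the desired rule. In the two-type setting of Theorem 2, this is possible exactly when the types differ over something the public record cannot estimate without bias.

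The construction asks a good deal of the designer. She must know the environment, keep the draws confidential and coordinate expectations. We have also not determined the best procedure at a given finite level of stakes. The results identify when the evaluator's inability to commit is, by itself, a barrier to informed policy.

# Appendices

## A Solution concept

A procedure has finitely many records. A strategy for a type specifies a track, a learning decision at each mandate, and an option that depends measurably on what he knows. Each choice may be random.

An equilibrium consists of strategies, a posterior at each record and a career payoff at each record, such that:

1. every type acts optimally at every stage;
2. posteriors obey Bayes' rule at records of positive probability;
3. the career payoff is $Rw(\mu)$ when $\mu\ne0$, and lies in $[Rw(0-),Rw(0+)]$ when $\mu=0$.

In the last case the payoff may vary across records, which allows mixed retention. We do not restrict off-path beliefs.

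## B Technical results and omitted proofs

With two types, $P$ and $Q$ denote the record distributions of $c$ and $n$.

**Proof of Lemma 1.** Omit the constant $Rw(0)$. Type $n$ earns $E_nu_n+E_n\rho-k\alpha_n$, and copying would earn him $E_cu_n+E_c\rho-k\alpha_c$. This gives (1).

Type $c$'s loss from copying $n$ is $E_cu_c-E_nu_c+\Gamma-k(\alpha_c-\alpha_n)\ge0$. Adding it to $D$ yields $E_ch-E_nh$, which gives (2).

For (3), let $\bar P=\pi_cP+\pi_nQ$, and let $\ell=(P-Q)/\bar P$ on the support of $\bar P$. Then $\mu=\pi_cb_c\ell$. Since $w$ is nondecreasing, $\rho\ell=\rho_+\ell_++\rho_-\ell_-$, and the two factors in each product are similarly ordered. Also $E_{\bar P}\ell_+=E_{\bar P}\ell_-=\nu$. Chebyshev's association inequality gives
$$\Gamma=E_{\bar P}[\rho\ell]\ge\nu E_{\bar P}|\rho|\ge\pi_c\nu S.$$
Under retention, the agent is kept where $P>Q$ and dismissed where $P<Q$, so $\Gamma=R\nu$. ∎

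With Liu's preferences, $u_n$ is a function of the record with values in $[-1,0]$. Under retention, (1) therefore implies
$$D+(R-1)\nu\le k(\alpha_c-\alpha_n).\tag{4}$$
Moreover, $h=2x\omega-\omega^2$ is strictly increasing in $x$ when $\omega>0$.

### B.1 Results for Section 3.1

**Proof of Proposition 1.** Since $R>1$, (4) gives $\alpha_c\ge\alpha_n$. Let $z$ be the highest policy that either type uses with positive probability.

*Step 1: $P(z,y)>Q(z,y)$ cannot hold for all $y$.* If it did, $z$ would guarantee retention and give type $n$ at least $R-1$. A policy followed by sure dismissal after some $y$ gives him at most $R(1-\underline\gamma)<R-1$, so he would not use it. Then $P\ge Q$ on the support of $Q$. This forces $P=Q$, a contradiction.

*Step 2: with positive probability, type $n$ chooses $z$ without learning.* Suppose not. Let $Z_t(\omega)$ be the overall probability that type $t$ chooses $z$ in state $\omega$, so that $Z_n\le\alpha_n$.

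At almost every state with $Z_n>0$, policy $z$ is optimal for an informed type $n$. An informed type $c$ then strictly prefers $z$ to every lower policy. At those states,
$$Z_c\ge\alpha_c\ge\alpha_n\ge Z_n .$$
Hence $Z_c\ge Z_n$ almost everywhere. Every $\gamma_y$ is positive, so Step 1 forces $Z_c=Z_n$ almost everywhere. Since $z$ is used, the display gives $\alpha_c=\alpha_n>0$. By (4), $D=0$. Type $c$'s informed choice is therefore also optimal for type $n$ in almost every state.

For each policy on the menu, consider the states in $(0,1]$ at which it is optimal for both informed types. These finitely many sets are relatively closed and their union has full measure, so they cover $(0,1]$. They are disjoint because $h$ is strictly increasing in $x$. By connectedness, one of them is all of $(0,1]$. Learning is then worthless, contradicting $\alpha_c>0$.

*Step 3: both types pool.* Let $W_t$ be equilibrium payoffs. By Step 2, choosing $z$ uninformed is optimal for $n$. Type $c$ can do the same, so $W_c-W_n\ge Eh(z,\omega)$. Type $n$ can copy $c$, so $W_c-W_n\le E_ch$.

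Thus $E_c[\omega(z-x)]\le0$, and $c$ chooses $z$ almost surely. It follows that $\alpha_c=0$, and so $\alpha_n=0$. By Step 1, $n$ also chooses $z$ almost surely. ∎

**Proof of Proposition 2.** With no indicator, type $n$ can generate $P$ without learning, by applying $c$'s strategy to a fictitious state drawn from $F$. His equilibrium payoff exceeds the payoff from doing so by at most $-(R-1)\nu-k\alpha_n\le0$. This imitation is therefore optimal.

Suppose $c$ reaches some mandate and learns there with positive probability. All options he then uses with positive probability give $n$ the same payoff $W$, which does not depend on the state. An option among these with mean policy $m$ gives $c$ the payoff $W+2m\omega-\omega^2$. The one with the largest mean is best among them in every state. Choosing it without learning saves $k$, a contradiction. So $\alpha_c=0$, and (4) gives $\alpha_n=0$. ∎

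### B.2 Results for Section 3.2

Write $\gamma_y^\circ=\gamma_y(x^\circ,\cdot)$, and let $\mathcal R$ be the span of these functions. It contains the constants. Let $\varphi=\gamma^\circ_{y^\circ}$ be the increasing function in Assumption 1(ii).

Fix a finite set of policies $X_0$ containing $x^\circ$. Names will be subsets of $Y$, and the set of decisions is
$$O=\{(x,\emptyset),(x,Y):x\in X_0\}\cup\{(x^\circ,A):A\subseteq Y\}.$$
For $o=(x_o,A)$, the record $(o,y)$ is a *pass* if $y\in A$. Put $s(o,y)=1$ for a pass and $s(o,y)=-1$ otherwise. The probability of a pass is
$$r_o(\omega)=\sum_{y\in A}\gamma_y(x_o,\omega),$$
and $r_o\in\mathcal R$. For $d\in\mathbb R^O$, write $r_d=\sum_od_or_o$. The map $d\mapsto r_d$ sends $\mathcal D=\{d:\sum_od_o=0\}$ onto $\mathcal R$.

A *behavior* is a measurable map $\sigma:[0,1]\to\Delta(O)$. Its record distribution is $P^\sigma(o,y)=E[\sigma_o(\omega)\gamma_y(x_o,\omega)]$. Its *imbalance* is the vector with coordinates
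$$I_y(\sigma)=E\Big[\gamma_y^\circ(\omega)\sum_o\sigma_o(\omega)s(o,y)\Big].$$
Note that $|I_y(\sigma)|\le E\gamma^\circ_y$.

A mandate $M\subset\Delta(O)$ is *regular* in either of two cases:

- it is a singleton;
- for almost every $\omega$ a unique option $L\in M$ maximizes $r_L(\omega)$, and this option is not almost everywhere the same.

Let $\sigma^M$ be the behavior that picks the maximizer. Put $e^M=0$ in the first case and $e^M=1$ in the second. Define
$$P^M=P^{\sigma^M},\qquad V_t^M=E\sum_o\sigma^M_o(\omega)u_t(x_o,\omega)-ke^M .$$

**Lemma 2.** *Let $M$ be regular, and let the career payoff be a constant plus $\Pi$ for a pass. For large $\Pi$, each type learns if and only if $e^M=1$. As $\Pi\to\infty$, under any optimal play, his record distribution tends to $P^M$ and his policy payoff net of learning costs tends to $V_t^M$.*

**Proof.** The singleton case is immediate. Otherwise $E\max_Lr_L>\max_LEr_L$. Policy payoffs are bounded, so the value of learning tends to infinity with $\Pi$. At each state with a unique maximizer, that option is uniquely optimal for large $\Pi$. Dominated convergence completes the proof. ∎

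The next lemma shows that regular mandates can move outcomes in every direction we need.

**Lemma 3.** *Let $\kappa\in\mathbb R$, and let $(\psi_o)_{o\in O}$ be continuous functions on $[0,1]$ such that $\psi_o-\psi_{o'}\in\mathcal R$ whenever $x_o=x_{o'}=x^\circ$. Suppose that*
$$E\sum_o\sigma_o^M(\omega)\psi_o(\omega)-\kappa e^M$$
*takes the same value for all regular $M$. Then $\kappa=0$, and $\psi_o$ does not depend on $o$.*

**Proof.** Write $\psi_d=\sum_od_o\psi_o$. Singleton mandates give $E\psi_d=0$ for all $d\in\mathcal D$.

*Step 1: mandates with two options.* Fix $q\in(0,1)$. Say that $d\in\mathcal D$ *crosses at $q$* if $r_d<0$ on $[0,q)$ and $r_d>0$ on $(q,1]$. One example is any $d^q\in\mathcal D$ with $r_{d^q}=\varphi-\varphi(q)$.

Let $L$ be uniform on $O$. If $d$ crosses at $q$, then $\{L,L+\eta d\}$ is a regular mandate for all small $\eta>0$. Comparing it with $\{L\}$ gives $\eta\int_q^1\psi_d\,dF=\kappa$. Since $\eta$ can vary, $\kappa=0$ and $\int_q^1\psi_d\,dF=0$.

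Now take any $d\in\mathcal D$ with $r_d(q)=0$. There are positive constants $C_1,C_2$ such that, for all $\omega$,
$$|r_d(\omega)|\le C_1|\omega-q|,\qquad|\varphi(\omega)-\varphi(q)|\ge C_2|\omega-q| .$$
So $d^q+\eta d$ crosses at $q$ for small $\eta$. By linearity, $\int_q^1\psi_d\,dF=0$ again.

Choose $d^{\mathbf 1}\in\mathcal D$ with $r_{d^{\mathbf 1}}\equiv1$, and let $G(q)=\int_q^1\psi_{d^{\mathbf 1}}\,dF$. Applying the last conclusion to $d-r_d(q)d^{\mathbf 1}$ gives
$$\int_q^1\psi_d\,dF=r_d(q)\,G(q)\qquad\text{for all }d\in\mathcal D,\ q\in(0,1).\tag{5}$$
The function $G$ is continuously differentiable on $[0,1]$, and $G(0)=G(1)=0$.

*Step 2: $G$ vanishes.* For $y\in Y$, let $d$ put weight $1$ on $(x^\circ,\{y\})$ and weight $-1$ on $(x^\circ,\emptyset)$. Then $r_d=\gamma_y^\circ$. By hypothesis, $\psi_d=\sum_{y'}\Lambda_{yy'}\gamma^\circ_{y'}$ for a constant matrix $\Lambda$. Differentiating (5) shows that the vector $v(q)=G(q)\,(\gamma_y^\circ(q))_{y\in Y}$ satisfies
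$$v'=-f\Lambda\gamma^\circ .$$

Suppose $G\ne0$ on some interval, and take a maximal one, $(q_0,q_1)$. The function $G$ is Lipschitz and vanishes at both ends, while $f$ is bounded away from zero. So an antiderivative $T$ of $f/G$ maps $(q_0,q_1)$ bijectively onto $\mathbb R$. In the variable $T$,
$$\frac{dv}{dT}=-\Lambda v,\qquad v\to0\ \text{ as }T\to\pm\infty .$$
The stable and unstable subspaces of a linear system with constant coefficients meet only at zero. Hence $v=0$ on the interval. But $\sum_yv_y=G\ne0$ there, a contradiction.

So $G\equiv0$. Differentiating (5) now gives $\psi_d\equiv0$ for every $d\in\mathcal D$. ∎

An *adjustment* $a$ assigns real weights, summing to zero, to finitely many regular mandates. Extend $P^M$ and $V_t^M$ linearly to adjustments and tracks. Let $\mathcal Z$ be the subspace of $\mathbb R^{O\times Y}$ consisting of all $P^a$ with $a$ an adjustment.

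**Lemma 4.**

*(a) For any behaviors $\sigma$ and $\sigma'$, we have $P^\sigma-P^{\sigma'}\in\mathcal Z$. If $I(\sigma)=0$, the pointwise product $sP^\sigma$ also lies in $\mathcal Z$.*

*(b) Suppose that no $u_t-u_{t'}$ with $t\ne t'$ is estimable when policies are restricted to $X_0$. Then there are adjustments $a_t$ with $P^{a_t}=0$ and $V_t^{a_t}>V_t^{a_{t'}}$ for all $t\ne t'$.*

**Proof.** (a) Let $g$ be orthogonal to $\mathcal Z$. It suffices to show that $g$ is orthogonal to the stated vectors. Apply Lemma 3 to $\psi_o=\sum_yg(o,y)\gamma_y(x_o,\cdot)$ with $\kappa=0$. All $\psi_o$ equal one function $\psi$. Thus $g\cdot P^\sigma=E\psi$ for every behavior, which proves the first claim.

By Assumption 1(i), $g((x^\circ,A),y)$ equals a number $g_y$ that does not depend on $A$, and $\psi=\sum_yg_y\gamma_y^\circ$. For every decision $o$,
$$\sum_yg(o,y)s(o,y)P^\sigma(o,y)=\sum_yg_y\,s(o,y)\,E[\sigma_o\gamma_y^\circ].$$
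If $x_o=x^\circ$, this is immediate. Otherwise $s(o,y)$ is constant in $y$, and both sides equal that constant times $E[\sigma_o\psi]$. Summing over $o$ gives $g\cdot(sP^\sigma)=\sum_yg_yI_y(\sigma)=0$.

(b) Let $\mathcal K$ be the space of adjustments with $P^a=0$. Suppose $V_t-\beta V_{t'}$ vanishes on $\mathcal K$ for some $t\ne t'$ and $\beta\ge0$. Then there is $g$ with $V_t^a-\beta V_{t'}^a=g\cdot P^a$ for every adjustment $a$. Apply Lemma 3 with
$$\psi_o=u_t(x_o,\cdot)-\beta u_{t'}(x_o,\cdot)-\sum_yg(o,y)\gamma_y(x_o,\cdot),\qquad\kappa=k(1-\beta).$$
It gives $\beta=1$ and shows that $\psi_o$ does not depend on $o$. So $u_t-u_{t'}$ is estimable on $X_0$, a contradiction.

On $\mathcal K$, the functionals $V_t$ are therefore nonzero, and no two are positive multiples of each other. Choose a finite-dimensional subspace of $\mathcal K$ with the same image under $a\mapsto(V_t^a)_t$, and give it an inner product. Represent $V_t$ on it by a vector $\ell_t$, and set $a_t=\ell_t/\|\ell_t\|$. The strict Cauchy–Schwarz inequality gives the claim. ∎

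**Proof of Theorem 1.** We may assume $\varepsilon<1$. Put $\delta=\varepsilon/6$.

*Step 1: the policies.* Choose $0=\omega_0<\dots<\omega_N=1$, with $N\ge2$, and policies $x_1,\dots,x_N$. Choose them so that the step function equal to $x_j$ on $(\omega_{j-1},\omega_j)$ is within $\delta$ of $x^*$ in $L^1(F)$.

A function $U$ is estimable exactly when the finite-dimensional affine spaces
$$U(x,\cdot)+\operatorname{span}\{\gamma_y(x,\cdot):y\in Y\},\qquad x\in[0,1],$$
have a common point. If every finite intersection of them is nonempty, one of least dimension is contained in all the spaces. So a function that is not estimable already fails to be estimable on some finite set of policies. Choose $X_0$ to contain $x^\circ$, the $x_j$, and such a set for each pair of types.

*Step 2: the common mandate.* Define option $L_j$ as follows.

- With probability $1-\delta$, it adopts $x_j$, with the names $\emptyset$ and $Y$ equally likely.
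- With probability $\delta$, it adopts $x^\circ$ and draws $i$ uniformly from $\{1,\dots,N-1\}$. If $i<j$, the name is $\{y^\circ\}$. If $i\ge j$, the name is $Y$ with probability $\varphi(\omega_i)$ and $\emptyset$ otherwise.

Then
$$r_{L_{j+1}}(\omega)-r_{L_j}(\omega)=\frac{\delta}{N-1}\big(\varphi(\omega)-\varphi(\omega_j)\big).$$
So $B=\{L_1,\dots,L_N\}$ is regular, and $\sigma^B=L_j$ on $(\omega_{j-1},\omega_j)$. Also $|I_y(\sigma^B)|\le\delta E\gamma^\circ_y$.

*Step 3: a reference track.* Take the adjustments $a_t$ from Lemma 4(b). Using a basis of $\mathcal Z$, choose a linear map $z\mapsto\hat a(z)$ from $\mathcal Z$ to adjustments with $P^{\hat a(z)}=z$. Let $\mathcal L$ be a finite set of regular mandates that supports every $a_t$ and every $\hat a(z)$, and that includes the singleton $\{o\}$ for each $o\in O$.

The track $\lambda^*$ draws $B$ with probability $1-3\delta$, a uniform element of $\mathcal L$ with probability $\delta$, and a singleton $\{L^\circ\}$ with probability $2\delta$. The lottery $L^\circ$ adopts $x^\circ$ and includes each $y$ in the name independently with probability $(1+\xi_y)/2$. Its imbalance in coordinate $y$ is $\xi_yE\gamma_y^\circ$.

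The first two parts of $\lambda^*$ contribute at most $2\delta E\gamma_y^\circ$ in absolute value to that coordinate. So we can choose $\xi_y\in[-1,1]$ to make the total imbalance zero.

Let $P^*=P^{\lambda^*}$. It has full support, and $sP^*\in\mathcal Z$ by Lemma 4(a). Nothing chosen so far depends on $R$, and neither do the constants implicit in $O(\cdot)$ below.

*Step 4: the rewards.* By Assumption 2, the function $\sqrt\tau\,[w(\tau)-w(-\tau)]$ is continuous and strictly increasing for $\tau>0$, and tends to $0$ with $\tau$. For large $R$, let $\tau$ make it equal to $1/R$. As $R\to\infty$,
$$\tau\to0,\qquad\Pi:=R[w(\tau)-w(-\tau)]=\tau^{-1/2}\to\infty .$$
Let the career payoff be $Rw(\tau)$ after a pass and $Rw(-\tau)$ otherwise.

For each type $t$ and each mandate $M$ in the support of $\lambda^*$, fix an optimal play. Let $P_t^M$ be its record distribution and $U_t^M$ its policy payoff net of learning costs. Extend both linearly. By Lemma 2,
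$$\zeta:=\max_{t,M}\big(\|P_t^M-P^M\|_1+|U_t^M-V_t^M|\big)\to0 .$$
The behavior $\sigma^M$ maximizes the probability of passing, and it is available to every type. Therefore
$$0\le\Pi\big[P^M(\text{pass})-P_t^M(\text{pass})\big]\le U_t^M-V_t^M\le\zeta.\tag{6}$$

*Step 5: the tracks.* Put $\eta=(\sqrt\tau+\zeta)^{1/2}$, which tends to $0$. We seek tracks
$$\lambda_t=\lambda^*+\eta a_t+\hat a(z_t),\qquad z_t\in\mathcal Z,$$
that satisfy exactly
$$P_t^{\lambda_t}=(1+\tau b_ts)P^*.\tag{7}$$
Equivalently,
$$P_t^{\hat a(z_t)}=\tau b_t\,sP^*+(P^*-P_t^{\lambda^*})-\eta P_t^{a_t}.$$
The right side lies in $\mathcal Z$ by Lemma 4(a). It is $O(\tau+\zeta)$, since $P^{a_t}=0$.

By the same lemma, the linear map $z\mapsto P_t^{\hat a(z)}$ sends $\mathcal Z$ into itself. It converges to the identity as $R\to\infty$. For large $R$ there is thus a solution $z_t=O(\tau+\zeta)$.

The difference $\lambda_t-\lambda^*$ tends to zero and is supported on $\mathcal L$, where $\lambda^*$ is strictly positive. So each $\lambda_t$ is a probability distribution for large $R$. The procedure offers these tracks.

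*Step 6: equilibrium.* Suppose each type takes his own track. By (7), every record has positive probability for large $R$, and the posterior mean is
$$\frac{\sum_t\pi_tb_t(1+\tau b_ts)}{\sum_t\pi_t(1+\tau b_ts)}=\tau s .$$
This justifies the rewards in Step 4 and proves part 4.

Now let type $t$ take track $\lambda_{t'}$ and play optimally. By (6) and (7),
$$\Pi P_t^{\lambda_{t'}}(\text{pass})=\Pi P_{t'}^{\lambda_{t'}}(\text{pass})+O(\zeta)=\Pi P^*(\text{pass})+O(\sqrt\tau+\zeta).$$
His policy payoff net of learning costs is $V_t^{\lambda^*}+\eta V_t^{a_{t'}}+O(\tau+\zeta)$. His total payoff is therefore
$$Rw(-\tau)+\Pi P^*(\text{pass})+V_t^{\lambda^*}+\eta V_t^{a_{t'}}+O(\eta^2).$$
By Lemma 4(b), $t'=t$ is the unique maximizer for large $R$. This proves part 1.

Each type receives $B$ with probability at least $1-3\delta-o(1)$, and he learns there by Lemma 2. This proves part 2. His policy differs from the step function with probability at most $4\delta+o(1)$. Hence $E_t|x-x^*|\le5\delta+o(1)\le\varepsilon$, which proves part 3. ∎

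### B.3 Results for Section 3.3

**Proof of Theorem 2.** If $h$ is not estimable, Theorem 1 applies. Suppose it is, with $h=h_0+\sum_yg\gamma_y$.

Evaluating this identity at one policy shows that $h_0$ is continuous. For each $x$, the vector $g(x,\cdot)$ solves a linear system whose matrix is the Gram matrix of the functions $\gamma_y(x,\cdot)$ in $L^2(F)$. That matrix is invertible, and both it and the right side are continuous in $x$. So $g$ is continuous, and $|g|\le K$ for some $K>0$. By (2), every equilibrium satisfies
$$D\le2K\nu.\tag{8}$$

Suppose that $\max_tE_t|x-x^*|\to0$ along some sequence of stakes, reward functions, procedures and equilibria. An uninformed policy is independent of $\omega$, so
$$E_t|x-x^*|\ge(1-\alpha_t)\min_{x'}E|x'-x^*(\omega)| .$$
The minimum is positive because $x^*$ is continuous and not constant. Hence $\alpha_c,\alpha_n\to1$. Both $E_nu_n$ and $E_cu_n$ tend to $Eu_n(x^*(\omega),\omega)$. By (1),
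$$D+\Gamma\to0.\tag{9}$$

*Step 1: shading.* By the disagreement condition, we can choose a smooth function $\chi$, compactly supported in $(0,1)$, with $0\le\chi\le f$ and
$$J:=\int\chi(\omega)\,h_x(x^*(\omega),\omega)\,x^{*\prime}(\omega)\,d\omega\ne0 .$$
Let $\delta_0>0$ be smaller than the distance from its support to $\{0,1\}$.

For $|\delta|\le\delta_0$, modify type $c$'s strategy as follows. After learning $\omega$, with probability $\chi(\omega)/f(\omega)$, act as $c$ would in state $\omega-\delta$.

Let $\sigma_o(\omega)$ be the equilibrium probability, in state $\omega$, that $c$ learns and decision $o$ results. Define
$$\Phi_t(o,\omega)=\chi(\omega)\Big[u_t(x_o,\omega)+\sum_y\rho(o,y)\gamma_y(x_o,\omega)\Big],$$
extended by zero outside $[0,1]$. For a type $t$ who is using $c$'s strategy, the modification changes his payoff by
$$\sum_o\int\sigma_o(\omega)\big[\Phi_t(o,\omega+\delta)-\Phi_t(o,\omega)\big]\,d\omega .$$

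Since $f$ and $\gamma$ are bounded away from zero,
$$\sum_{o,y}|\rho(o,y)|\int\sigma_o\,d\omega\le\frac{S}{\underline\gamma\,\min f}.$$
By Taylor's theorem, the change in payoff is therefore within $C_3(1+S)\delta^2$ of $\delta J_t$, where
$$J_t=\sum_o\int\sigma_o(\omega)\,\partial_\omega\Phi_t(o,\omega)\,d\omega .$$
The constant $C_3>0$ depends only on $\chi$, $f$, $\gamma$ and the policy payoffs.

*Step 2: the gain from shading.* Type $c$ cannot gain for either sign of $\delta$, so $J_c=0$. The career terms cancel in $J_n-J_c$, leaving
$$J_n=-\sum_o\int\sigma_o(\omega)\big[\chi'(\omega)h(x_o,\omega)+\chi(\omega)h_\omega(x_o,\omega)\big]\,d\omega .$$
Along the sequence, $\alpha_c\to1$ and $c$'s policy converges to $x^*$ in probability. Thus
$$J_n\to-\int\big[\chi'(\omega)h(x^*(\omega),\omega)+\chi(\omega)h_\omega(x^*(\omega),\omega)\big]\,d\omega=J,$$
where the equality is integration by parts.

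Eventually $|J_n|\ge|J|/2$. Take $\delta$ with the sign of $J_n$ and with
$$|\delta|=\frac{\min\{\delta_0,\ |J|/(4C_3)\}}{1+S}.$$
Type $n$ gains at least $|\delta||J|/4$ relative to copying $c$ exactly. His equilibrium payoff is at least the payoff from this deviation. So, for a constant $C_4>0$,
$$D\ge\frac{C_4}{1+S}.$$

*Step 3: the contradiction.* By (3) and (8), $\Gamma\ge\pi_cSD/(2K)$. Therefore
$$D+\Gamma\ge\frac{C_4}{1+S}\Big(1+\frac{\pi_cS}{2K}\Big)\ge C_4\min\Big\{1,\frac{\pi_c}{2K}\Big\}>0 .$$
This contradicts (9). ∎

**Proof of Corollary 1.** Assumption 1 holds with $x^\circ=1$. Linear independence holds at every policy because $\gamma_1(x,\cdot)$ is never constant. For $x^*(\omega)=\omega$, we have $h_x\,x^{*\prime}=2\omega$. By Theorem 2, it remains to determine when there are functions $A$, $B$ and $h_0$ with
$$2x\omega=h_0(\omega)+A(x)+B(x)\gamma_1(x,\omega).\tag{10}$$
If $H$ is affine, such functions exist in both cases.

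Conversely, suppose (10) holds. In case (a), subtract (10) at $x=0$ from (10) at $x=1$. This shows that $H$ is affine.

In case (b), let $\theta(z)=H(z^2)$. It is even, and $\theta''(0)=2H'(0)\ne0$. Subtracting (10) at two policies and differentiating twice in $\omega$ shows that $B(x)\theta''(x-\omega)$ does not depend on $x$. Hence
$$B(x)\theta''(x-\omega)=B(\omega)\theta''(0)\qquad\text{for all }x,\omega .$$
If $B$ vanished anywhere it would vanish everywhere, which (10) excludes. Multiplying this identity by the one with $x$ and $\omega$ exchanged gives $\theta''(x-\omega)^2=\theta''(0)^2$. By continuity, $\theta''$ is constant on $[-1,1]$, so $H$ is affine. ∎

**Proof of Proposition 3.** For a rule $p$ assigning a retention probability to each record, let $W_t(p)$ be type $t$'s optimal payoff. It is continuous in $p$. Let $p^*$ maximize $W_c-W_n$.

*Step 1: $p^*$ is part of an equilibrium.* We use the argument of von Stengel and Koller (1997). Fix a strategy of $c$ that is optimal against $p^*$. Consider the zero-sum game in which one player chooses $p$, the other chooses $n$'s strategy, and the first receives $c$'s payoff minus $n$'s.

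A strategy of $n$ matters only through its record distribution and its probability of learning. These pairs form a compact convex set, and the payoff is affine in each player's choice. So the minimax theorem applies.

Any $p$ guarantees at most $W_c(p)-W_n(p)$, and $p^*$ guarantees exactly $W_c(p^*)-W_n(p^*)$. Thus $p^*$ is maximin, and some strategy of $n$ forms a saddle point with it. That strategy is optimal against $p^*$, and $p^*$ maximizes $\sum(P-Q)p$. This is sequential rationality at records on the path. At other records, assign the prior belief.

*Step 2: the bound.* Let $\bar x$ be the largest expected policy that any strategy can produce. In equilibrium, $m_t(\omega):=E_t[x\mid\omega]\le\bar x$.

Consider the rule that retains with probability equal to the policy $x$. Against it, type $n$ does not learn and earns at least $R\bar x-1$. His expected policy is therefore at least $\bar x-1/R$. Type $c$ can copy him. Since $p^*$ maximizes $W_c-W_n$,
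$$W_c(p^*)-W_n(p^*)\ge2(\bar x-1/R)E\omega-E\omega^2 .$$
At $p^*$, type $n$ can copy $c$, so the left side is at most $2E[\omega m_c(\omega)]-E\omega^2$. Hence $E[\omega(\bar x-m_c)]\le1/R$. Splitting the expectation at $\omega=R^{-1/2}$ gives
$$E[\bar x-m_c]\le(1+\max f)/\sqrt R .$$
By (4), $\nu\le k/(R-1)$, so $E[\bar x-m_n]\le E[\bar x-m_c]+k/(R-1)$. Finally, for each type,
$$\operatorname{Cov}_t(x,\omega)=E[(E\omega-\omega)(\bar x-m_t)]\le E[\bar x-m_t],$$
and $E_t(x-\omega)^2\ge\operatorname{Var}(\omega)-2\operatorname{Cov}_t(x,\omega)$. ∎

## C Robustness

### C.1 Decisions without names

If the distribution of the indicator does not depend on the policy, Theorem 1 holds without names.

After Step 3 of its proof, move the finitely many policies $x_o$ slightly so that they are all distinct. The policy then identifies the decision. Pass probabilities, the behaviors $\sigma^M$, the distributions $P^M$ and the space $\mathcal Z$ are unchanged. The finitely many numbers $V_t^M$ in use change continuously, so the strict inequalities of Lemma 4(b) survive a small enough move. Steps 4 to 6 then apply as written, with an arbitrarily small addition to the policy error. The evaluator sees only the policy and the indicator.
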